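# The Worst-Case Accuracy of Timeliness-Based Gossip in Fully-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how inaccurate timeliness-based gossip can be. An irreducible $M$-state continuous-time Markov chain (CTMC) is tracked by $n$ fully-connected nodes through Poisson source pushes and gossip, and each node reports the content of its freshest packet. Without gossip, a node is correct with probability at least $1/M$. We show that gossip can destroy this guarantee for non-reversible sources, and we find the worst-case accuracy over all sources and rates. If $n\to\infty$ and $\ln n=o(M)$, it is $(1+o(1))(\ln n)/(nM)$. If $M\to\infty$ and $(\ln n)/M\to a$, it is $\exp(-M\Phi(a)+o(M))$ for an explicit function $\Phi$. This function has three regimes and saturates at $1/e$. The lower bounds hold for every source, and a directed cycle attains them asymptotically. As part of the proof, we show that a stationary $M$-state CTMC has the same state at any two given times with probability at least $\exp(-M/e-O(\sqrt M\ln M))$. The constant $1/e$ is optimal.

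**Index Terms:** information accuracy, gossip networks, non-reversible Markov sources, worst-case analysis, loop erasure.

## I. Introduction

A node that monitors a changing source usually cannot tell whether its information is correct, but it can tell which of two packets is newer. Gossip protocols therefore use freshness as a substitute for correctness, and there is now a large literature on the age of the packets they deliver [2], [3].

Tekez, Bastopcu and Gezici [1] study correctness directly. For a CTMC source and a fully-connected network, they compute the probability that a node holds the current source state. For binary sources, they also find its limits as the push rate or the gossip rate tends to zero or infinity. In their experiments with two and four states, accuracy improves with both rates. Their recursions evaluate any given source, but give no guarantee that is uniform over sources. Their subsequent work [4] treats strategic transmission for a binary source. The scaling laws in [5] concern holding the current version, which ignores stale packets that happen to be correct.

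Our question is also related to remote estimation. For a reversible source, the probability that a held sample is correct decreases with its age [6]. Without reversibility, transition probabilities and maximum a posteriori estimates can oscillate [7]. Classical bounds on oscillating return probabilities [8], [9] place no limit on the number of states. When that number is limited, Erlang distributions are extremal both for the variance of absorption times [10] and for the growth of their densities [11], [12]. We use the latter result, together with loop erasure and the Poisson description of erased loops [13], [14]. To our knowledge, the worst-case accuracy of gossip has not been determined before.

Our contributions are as follows.

*(i)* For every source and all rates, the accuracy is at least $(1-o(1))(\ln n)/n$ times that of a blind guess from the stationary distribution, as $n\to\infty$. A cyclic source attains this factor when $\ln n=o(M)$.

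*(ii)* We prove a lower bound on the return probability of every $M$-state CTMC, with the sharp exponent $M/e$.

*(iii)* We find the exact exponent of the worst-case accuracy when $n$ is exponential in $M$. This is also the exponent of the largest factor by which any scheme can improve on the accuracy in [1].

## II. System Model and Problem Formulation

We use the model of [1]. The source $Q(t)$ is a stationary irreducible CTMC on $M\ge2$ states, with stationary distribution $\pi$. Every source transition creates a new version. There are $n\ge3$ nodes. The source pushes its version and state to each node at rate $\mu=\lambda_s/n>0$. Each node sends its stored packet to each other node at rate $\lambda/(n-1)\ge0$. These transmissions form independent Poisson processes, independent of the source. A node keeps the highest version it has received.

The *accuracy* $c$ is the steady-state probability that the content stored at a node equals $Q(t)$. Our goal is to find
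$$c_{\min}(n,M)=\inf c,$$
where the infimum is over all $M$-state sources and all rates $\lambda\ge0$, $\lambda_s>0$. Define
$$p_j(t)=\mathbb P(Q(t)=j\mid Q(0)=j),\qquad \rho(t)=\sum_j\pi_jp_j(t),\qquad c_0=\sum_j\pi_j^2\ge\frac1M .$$
Here $c_0$ is the accuracy of an independent guess drawn from $\pi$. We write $\beta_k=k(n-k)\lambda/(n-1)$ for the gossip rate into a set of $k$ nodes. Constants in $O(\cdot)$ are absolute.

The first lemma separates the network from the source. Its first assertion is a probabilistic form of the subset recursions in [1], [2].

**Lemma 1.** *We have $c=\mathbb E[\rho(\Delta)]$, where the law of the age $\Delta$ depends only on $n,\lambda,\lambda_s$. Let $f$ and $\bar F$ be its density and tail, and let $r=\min\{\lambda_s,\lambda+\mu\}$. For $t,y\ge0$,*
$$\mu\bar F(t)\le f(t)\le\min\{\lambda_s\bar F(t),\,\mu e^{\lambda t}\},\tag{1}$$
$$f(t+y)\ge e^{-ry}f(t),\tag{2}$$
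$$r\,\mathbb E[\Delta]\le\ln n+3.\tag{3}$$

*Proof.* Observe a node at time $0$. Consider the set of nodes, itself included, that can reach it by a time-ordered sequence of gossip contacts in $[-t,0]$. Its size $N(t)$ is a pure-birth process with $N(0)=1$ and rates $\beta_k$. Let $-\Delta$ be the time of the latest push into this time-dependent set. That push carries the highest version to reach the node, so the node holds $Q(-\Delta)$. As $\Delta$ is independent of the source, $c=\mathbb E[\rho(\Delta)]$. Moreover,
$$\bar F(t)=\mathbb E\Big[e^{-\mu\int_0^tN}\Big],\qquad f(t)=\mu\,\mathbb E\Big[N(t)e^{-\mu\int_0^tN}\Big].\tag{4}$$
We obtain (1) from $1\le N(t)\le n$ and $\mathbb E[N(t)]\le e^{\lambda t}$.

Since $N$ is nondecreasing and at most $n$, (4) gives $f(t+y)\ge e^{-\lambda_sy}f(t)$. The node receives nothing in $[-y,0]$ with probability $e^{-(\lambda+\mu)y}$, so also $f(t+y)\ge e^{-(\lambda+\mu)y}f(t)$. This proves (2).

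Before time $\Delta$, the process $N$ spends expected time at most
$$\frac1{\beta_k+k\mu}\le\frac1r\Big(\frac1k+\frac1{n-k}\Big)$$
at level $k$. The sum over $k<n/2$ is at most $(1+\ln n)/r$. Once $N\ge n/2$, pushes hit the set at rate at least $r/2$. This proves (3). ∎

On the source side we need one published result, conjectured by O'Cinneide [11] and proved by Yao [12]: *if $\psi$ is the density of the absorption time of a CTMC with $M$ transient states, then $\psi(t)/t^{M-1}$ is nonincreasing on $(0,\infty)$.*

**Lemma 2.** *For every state $j$ and all $s,t,L>0$,*
$$p_j(s+t)\ge p_j(s)p_j(t),\tag{5}$$
$$\int_0^Lp_j(x)\,dx\ge\pi_jL,\tag{6}$$
$$p_j(s)\ge(s/t)^{M-1}p_j(t)\quad\text{if }s\le t.\tag{7}$$
*For every nonnegative nonincreasing function $g$,*
$$\int_0^\infty g\rho\ \ge\ c_0\int_0^\infty g.\tag{8}$$

*Proof.* The Markov property gives (5). By the strong Markov property, the expected time in $j$ during $[0,L]$ is largest when the chain starts at $j$. Comparing with a stationary start gives (6). Then (8) follows by writing $g$ as a mixture of indicators of intervals $[0,L]$. For (7), start the chain at $j$ and add absorption at rate $\varepsilon$ from $j$. As $\varepsilon\to0$ we have $\psi/\varepsilon\to p_j$, so Yao's theorem applies. ∎

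Without gossip, $\Delta$ is exponential, and (8) gives $c\ge c_0$. For a reversible source, the spectral decomposition gives $\rho(t)\ge c_0$ for all $t$, so $c\ge c_0$ at all rates. This covers every binary source. Accuracy below $c_0$ therefore requires both gossip and a non-reversible source.

## III. Networks of Subexponential Size

Our examples use the *cyclic source*, which moves from $j$ to $j+1$ modulo $M$ at rate $1$. It has $c_0=1/M$ and
$$\rho(t)=e^{-t}+\sum_{k\ge1}e^{-t}\frac{t^{kM}}{(kM)!}.\tag{9}$$

**Theorem 1.** *For every source and all rates,*
$$c\ \ge\ \frac{c_0}{n}\max\{1,\ \ln n-2\ln\ln n-1\}.\tag{10}$$
*If $n\to\infty$ and $\ln n=o(M)$, then*
$$c_{\min}(n,M)=(1+o(1))\frac{\ln n}{nM}.$$

*Proof.* Since $f(0)=\mu$, (2) gives $f(t)\ge\mu e^{-\lambda_st}$. Hence $c\ge c_0/n$ by (8).

Next, put $D=n/\ln^2n\in(1,n)$ and $L=(\ln D)/\lambda_s$, and let $t\le L$. If $f(s)\ge D\mu$ for some $s\le t$, then (2) gives $f(t)\ge\mu$. Otherwise $\bar F(t)\ge1-D\mu L$, and we apply (1). In both cases,
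$$f(t)\ge\mu\Big(1-\frac{\ln D}{\ln^2n}\Big).$$
By (6),
$$c\ge c_0\,\frac{\ln D}{n}\Big(1-\frac{\ln D}{\ln^2n}\Big)\ge c_0\,\frac{\ln D-1}{n}.$$
This proves (10).

For the matching example, take the cyclic source with $\lambda_s=y/M\le1/4$ and $\lambda=\sqrt{\lambda_s}$. Let $S_m$ be the time at which $N$ reaches $m$. By (4), $\bar F(t)\le\mathbb E[e^{\lambda_sS_n}]e^{-\lambda_st}$. We have $\beta_k\ge\lambda\ge2\lambda_s$ for $k<n$, and $\sum_{k<n}1/\beta_k\le2(1+\ln n)/\lambda$. Therefore
$$\mathbb E[e^{\lambda_sS_n}]=\prod_{k<n}\frac{\beta_k}{\beta_k-\lambda_s}\le\exp\Big(2\lambda_s\sum_{k<n}\frac1{\beta_k}\Big)\le(en)^{4\lambda}.$$
Integrate (9) against $f$, using $f\le\mu e^{\lambda t}$ for the first term and $f\le\lambda_s\bar F$ for the others. This gives
$$Mc\le\frac{y}{n(1-\lambda)}+\frac{y\,(en)^{4\lambda}}{(1+y/M)^M-1}.\tag{11}$$
Choose $y=(1+\delta)\ln n$ with $\delta>0$ fixed. Then $\lambda\to0$, and the second term is $n^{-1-\delta+o(1)}$. Letting $\delta\downarrow0$ matches (10), since $c_0\ge1/M$. ∎

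The loss already occurs with three nodes.

**Corollary 1.** *For every fixed $n\ge3$,*
$$\limsup_{M\to\infty}M\,c_{\min}(n,M)\le\inf_{y>0}\Big\{\frac yn+\frac y{e^y-1}\Big\}<1.$$

*Proof.* Fix $y$ in (11) and let $M\to\infty$. For small $y$, the limit equals $1-y(1/2-1/n)+O(y^2)$. ∎

Intuitively, a packet from the cyclic source is correct if it is very new, or if it is a whole number of revolutions old. In the example, gossip is too slow to produce more packets of the first kind, but fast enough to overwrite almost all packets of the second kind.

## IV. A Return Bound for General Multi-State Sources

The bound (10) vanishes as $n$ grows. We now prove a bound that depends only on $M$. It holds for every source, so it may be applied after any change of the time unit.

**Theorem 2.** *There is an absolute constant $C$ with the following property for all sufficiently large $M$. Let $b\in[2,e]$ and $T=M(\ln b)/b$. For every $M$-state source, there is a time $t\in[T+1,\ M/b+C\sqrt M]$ such that*
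$$\rho(t)\ge\exp\big(-T+(b-1)(t-T)-C\sqrt M\ln M\big).\tag{12}$$

*Proof.* We show that either a likely state is slow to leave, or the source often completes a long circuit whose duration can be adjusted at a bounded cost. Note that $M(\ln2)/2\le T\le M/b$. Put $h=M^{1/4}$ and $\sigma=10\sqrt M$. Call a state $j$ *heavy* if $\pi_j\ge M^{-10}$, and *light* otherwise. It suffices to prove (12) with $p_j$ in place of $\rho$ for one heavy state $j$.

**Step 1: Slow states.** Suppose that $p_j(x)>e^{-x}$ for some heavy $j$ and some $0<x\le3\sqrt M$. Take a multiple $t$ of $x$ in $[T+1,T+1+3\sqrt M]$. Then $p_j(t)\ge e^{-t}$ by (5), and we are done. From now on, assume
$$p_j(x)\le e^{-x}\qquad(j\text{ heavy},\ x\le3\sqrt M).\tag{13}$$

Let $B$ be the set of states $i$ with $p_i(x)>e^{-x}+M^{-2}$ for some $x\le h$. These states are light. Such an $x$ exceeds $M^{-2}$, so (7) gives
$$\int_0^hp_i\ge xp_i(x)/M\ge M^{-5}.$$
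The stationary chain spends expected time $\pi_i(M^2+h)$ in $i$ during $[0,M^2+h]$. By the strong Markov property, it therefore visits $i$ during $[0,M^2]$ with probability at most $\pi_i(M^2+h)M^5\le2M^{-3}$.

**Step 2: A long excursion made of short blocks.** For large $M$, the stationary path on $[0,M^2]$ has all three of the following properties with probability at least $1/2$.

- (a) It avoids $B$.
- (b) It spends total time at most $1$ in light states.
- (c) It does not occupy the same heavy state at two times whose difference lies in $[h,2\sqrt M]$.

Property (a) fails with probability at most $2M^{-2}$ by Step 1. Property (b) fails with probability at most $M^{-7}$ by Markov's inequality. For (c), a chain started at a heavy state $j$ visits $j$ during $[h,2\sqrt M+1]$ with probability at most
$$\frac{\int_h^{2\sqrt M+2}p_j}{\int_0^1p_j}\le M^{10}e^{-h},$$
by (6) and (13). Apply this at the first visit to each heavy state in each unit interval. It follows that (c) fails with probability at most $M^{13}e^{-h}$.

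An *excursion* from a heavy state $j$ runs from a departure from $j$ to the next return to $j$. We erase its loops as follows. Let $\gamma_1$ be the first heavy state it visits, and let $\gamma_{\ell+1}$ be the first heavy state visited after its last departure from $\gamma_\ell$. Stop upon reaching $j$. The sequence $\gamma=(j;\gamma_1,\dots,\gamma_m)$ of distinct states is the *skeleton*. *Block* $\ell$ runs from the arrival at $\gamma_\ell$ just described to the last departure from $\gamma_\ell$. The remaining pieces, called *connectors*, pass only through light states.

Call an excursion *admissible* if it avoids $B$ and its connectors last at most $1$ in total. Call it *long* if it lasts more than $\sqrt M+1$.

Suppose that (a)–(c) hold. By (c), two visits to a heavy state that are at least $h$ apart enclose an excursion of duration at least $2\sqrt M-h$, which is long. By (b), some heavy state is occupied for total time at least $(M^2-1)/M>h$. Hence a long excursion exists.

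Take a shortest long excursion in $[0,M^2]$, among all heavy states. It is admissible. Each of its blocks lasts at most $h$, because a longer block would contain a shorter long excursion. Consequently, long admissible excursions with all blocks of duration at most $h$ occur at stationary rate at least $1/(2M^2)$ per unit time.

**Step 3: A Poisson representation of the duration.** Fix a skeleton $\gamma$, and put $A_\ell=B\cup\{j,\gamma_1,\dots,\gamma_{\ell-1}\}$. Block $\ell$ can be any path from $\gamma_\ell$ to itself that avoids $A_\ell$, and path weights factor over blocks and connectors. Thus, for admissible excursions with skeleton $\gamma$, the block durations are independent. The density of the $\ell$th is proportional to $P_{\gamma_\ell\gamma_\ell}(x)$, where $P$ is the transition function of the chain killed on $A_\ell$.

Write $\mathbb P_i$ for the law of the chain started at $i$, and define
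$$\kappa_\ell(x)=\sum_i\mathbb P_i\big(Q(x)=i,\text{ and }Q\text{ visits }\gamma_\ell\text{ but not }A_\ell\text{ during }[0,x]\big).$$
Let hats denote Laplace transforms. Splitting each path at its first visit to $\gamma_\ell$ and using the Chapman–Kolmogorov equation, we get
$$\hat\kappa_\ell(z)=\sum_i\frac{\hat P_{i\gamma_\ell}(z)}{\hat P_{\gamma_\ell\gamma_\ell}(z)}\hat P_{\gamma_\ell i}(z)=-\frac{d}{dz}\ln\hat P_{\gamma_\ell\gamma_\ell}(z).$$
The block duration therefore has Laplace transform
$$\exp\Big(-\int_0^\infty(1-e^{-zx})\,\kappa_\ell(x)\frac{dx}x\Big).$$
We may thus represent it as the sum of the points of a Poisson process with intensity $\kappa_\ell(x)\,dx/x$, independently for each block.

Put $\kappa_\gamma=\sum_\ell\kappa_\ell$. The events defining $\kappa_\ell$ are disjoint for different $\ell$, so $\kappa_\gamma\le\sum_{i\notin B}p_i$. Hence
$$\kappa_\gamma(x)\le\min\{M,\ Me^{-x}+M^{-1}\}\qquad(0<x\le h).\tag{14}$$

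Let $Y_\gamma$ be the sum of all Poisson points of size at most $h$. Its mean is
$$R_\gamma=\int_0^h\kappa_\gamma\le M+1.$$
Let $w_\gamma$ be the stationary rate of admissible excursions with skeleton $\gamma$, multiplied by the probability that no point exceeds $h$. That event is independent of $Y_\gamma$, and on it the excursion lasts between $Y_\gamma$ and $Y_\gamma+1$. It occurs whenever all blocks last at most $h$. Therefore
$$\sum_\gamma w_\gamma\,\mathbb P(Y_\gamma>\sqrt M)\ge\frac1{2M^2},\qquad\sum_\gamma w_\gamma\,\mathbb P(Y_\gamma>1)\le M.\tag{15}$$
The first inequality is the conclusion of Step 2. The second holds because excursions from one state are disjoint, so those longer than $1$ occur at rate at most $1$.

The Mecke formula for Poisson processes gives
$$y\,\mathbb P(Y_\gamma>y)\le\mathbb E[Y_\gamma;Y_\gamma>y]=\int_0^h\mathbb P(Y_\gamma+x>y)\,\kappa_\gamma(x)\,dx\le R_\gamma\,\mathbb P(Y_\gamma>y-h).$$
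If $R_\gamma<\sqrt M/4$, iterating this inequality yields
$$\mathbb P(Y_\gamma>\sqrt M)\le2^{-\lfloor h/2\rfloor}\,\mathbb P(Y_\gamma>1).$$
By (15), the skeletons with $R_\gamma\ge\sqrt M/4$ then have total weight at least $1/(4M^2)$. By the pigeonhole principle, there are a heavy state $j$, a number $R\ge\sqrt M/4$, and a family $\Gamma$ of skeletons from $j$ such that
$$R_\gamma\in[R,R+1]\quad(\gamma\in\Gamma),\qquad\sum_{\gamma\in\Gamma}w_\gamma\ge M^{-5}.$$
We keep this $j$ for the rest of the proof.

**Step 4: From excursions to return probabilities.** Let $1<y<y'\le y+2\sigma$. Suppose that $\mathbb P(y\le Y_\gamma\le y')\ge\varepsilon$ for all $\gamma\in\Gamma$. We claim that
$$p_j(t)\ge\varepsilon M^{-16}\quad\text{for some }t\in[y,y'+3].\tag{16}$$

Excursions from $j$ with duration in $[y,y'+1]$ have stationary rate $W\ge\varepsilon M^{-5}$. Starting from $j$, the expected number of them that begin in $[0,1]$ is $(W/\pi_j)\int_0^1p_j\ge W$, by (6). At most one can begin there, since $y>1$. Such an excursion ends in $[y,y'+2]$, and the chain then spends expected time at least $\pi_j$ in $j$ during the next time unit. Thus $\int_y^{y'+3}p_j\ge\varepsilon M^{-15}$, which proves (16).

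To apply (16) away from the mean, we multiply the Poisson intensity on $(0,h]$ by a function $g$ satisfying $|\ln g(x)|\le8x$ and $g(x)\le1+8x$. The function may depend on $\gamma$. By (14), under the new law $Y_\gamma$ has variance $\int_0^hxg\kappa_\gamma\le18M$. The log-likelihood ratio of the new law to the old has variance at most $64\cdot18M$ and mean
$$H_\gamma=\int_0^h(g\ln g-g+1)\,\kappa_\gamma(x)\frac{dx}x .$$

Suppose that, for every $\gamma\in\Gamma$, the new mean $\int_0^hg\kappa_\gamma$ lies in $[u,u+1]$ and $H_\gamma\le H$, where $u>\sigma+1$. By Chebyshev's inequality, with probability at least $1/2$ under the new law, we have $|Y_\gamma-u|\le\sigma$ and the log-likelihood ratio is at most $H+70\sqrt M$. Under the original law, therefore,
$$\mathbb P(|Y_\gamma-u|\le\sigma)\ge\tfrac12e^{-H-70\sqrt M}.$$
By (16),
$$p_j(t)\ge e^{-H-O(\sqrt M)}\quad\text{for some }t\in[u-\sigma,u+\sigma+3].\tag{17}$$

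**Step 5: Adjusting the duration.** Put $T'=T+4\sigma$.

*Case $R\ge T'$.* Let $u=\min\{R,\ M/b+4\sigma\}\ge T'$, and use $g(x)=e^{-zx}$. The new mean equals $R_\gamma$ at $z=0$. By (14), it is at most $M/b+1$ at $z=b-1$. Hence some $z\in[0,b-1]$ puts it in $[u,u+1]$; if $u=R$, take $z=0$.

The function $g\ln g-g+1=1-(1+zx)e^{-zx}$ increases with $z$ and is at most $(zx)^2/2$. Using (14),
$$H_\gamma\le M\int_0^\infty\Big(1-\big(1+(b-1)x\big)e^{-(b-1)x}\Big)e^{-x}\frac{dx}x+1=M\Big(\ln b-\frac{b-1}b\Big)+1.$$
Since $M\ln b=bT$, the last expression equals $T-(b-1)(M/b-T)+1$. The time $t$ supplied by (17) lies in $[T+1,\ M/b+O(\sqrt M)]$, so (12) follows.

*Case $R<T'$.* Both $1/4$ and $\ln(4/3)$ are smaller than $(\ln2)/2\le T/M$. It therefore suffices to find $t\in[T+1,\ T+O(\sqrt M)]$ with
$$p_j(t)\ge\min\{e^{-M/4},(3/4)^M\}\,e^{-O(\sqrt M\ln M)}.\tag{18}$$

Under the original law, $Y_\gamma$ has variance at most $\min\{h(R+1),18M\}$. By Chebyshev's inequality, it lies in $[\max\{R/2,R-\sigma\},R+\sigma]$ with probability at least $1/2$. So (16) supplies a time
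$$s\in[\max\{R/2,R-\sigma\},\ R+\sigma+3]\qquad\text{with}\qquad p_j(s)\ge\tfrac12M^{-16}.$$
Let $v=T'/R>1$.

Suppose first that $v\in(1,3/2]\cup[2,5/2]$, so that $R\ge M/8$. Put $k=\lfloor v\rfloor-1\in\{0,1\}$ and $u=T'-kR\in[R,3R/2]$. Since $\kappa_\gamma\le M$ and $\int_0^h\kappa_\gamma\ge R$, we have
$$V_\gamma:=\int_0^hx\kappa_\gamma(x)\,dx\ge\frac{R^2}{2M}.$$
Use $g(x)=1+\alpha x$ with $\alpha=(u-R)/V_\gamma\le M/R\le8$. The new mean lies in $[u,u+1]$, and
$$H_\gamma\le\frac{\alpha^2V_\gamma}2=\frac{(u-R)^2}{2V_\gamma}\le\frac M4.$$
Add $ks$ to the time supplied by (17). The result lies in $[T'-2\sigma,\ T'+2\sigma+6]$, and (5) gives (18).

For the remaining values of $v$, take $k=\lceil v\rceil$ if $v\le3$, and $k=\lceil T'/s\rceil$ if $v>3$. In both situations $k=O(\sqrt M)$ and
$$T+1\le ks\le\tfrac43T+O(\sqrt M).$$
By (5) and (7),
$$p_j(T+1)\ge\Big(\frac{T+1}{ks}\Big)^{M-1}p_j(s)^k\ge(3/4)^Me^{-O(\sqrt M\ln M)}.$$
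This proves (18) and completes the proof. ∎

When $b=e$, the interval in Theorem 2 has length $O(\sqrt M)$. This gives a bound at every prescribed time.

**Corollary 2.** *As $M\to\infty$, uniformly over $M$-state sources and times $t\ge0$,*
$$\rho(t)\ge\exp\big(-M/e-O(\sqrt M\ln M)\big).$$
*The same bound holds for $c$, for every $n$ and all rates. The cyclic source has $\rho(M/e)\le2e^{-M/e}$, so the constant $1/e$ is optimal.*

*Proof.* For a positive prescribed time, choose the time unit so that it equals $T=M/e$. Apply Theorem 2 with $b=e$, and use (7) to move back to $T$ at a cost of $e^{-O(\sqrt M)}$. Lemma 1 transfers the bound to $c$. For the cyclic source, (9) and Chernoff's bound give
$$\rho(M/e)\le e^{-M/e}+\mathbb P(\mathrm{Poisson}(M/e)\ge M)\le2e^{-M/e}.\qquad∎$$

## V. Networks of Exponential Size

A finite network cannot concentrate the age at the single worst time. The next theorem accounts for this limitation. The map $b\mapsto(1-1/b)\ln b$ increases from $(\ln2)/2$ to $1-1/e$ on $[2,e]$. We can therefore define the continuous function
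$$\Phi(a)=\begin{cases}a,&0\le a\le(\ln2)/2,\\[2pt](\ln b)/b,&a=(1-1/b)\ln b,\quad 2\le b\le e,\\[2pt]1/e,&1-1/e\le a\le\infty.\end{cases}$$

**Theorem 3.** *If $M\to\infty$ and $(\ln n)/M\to a\in[0,\infty]$, then*
$$c_{\min}(n,M)=\exp\big(-M\Phi(a)+o(M)\big).$$

*Proof.* **Lower bound.** The first regime follows from $c\ge1/(nM)$, which is contained in (10). The third follows from Corollary 2. In the remaining regime, fix $a'\in(a,1-1/e)$ and write $a'=(1-1/b)\ln b$.

By (2), $e^{rt}f(t)$ is nondecreasing. Let $G$ be the measure $r^{-1}e^{-rx}\,d(e^{rx}f(x))$ on $(0,\infty)$, together with an atom $f(0)/r$ at zero. Then
$$f(t)=\int_{[0,t]}re^{-r(t-x)}\,G(dx).$$
Integrating over $t$ shows that $G$ is a probability measure. Thus $\Delta$ is distributed as $\Delta_0\sim G$ plus an independent exponential variable of rate $r$, and
$$c=\mathbb E[J(\Delta_0)],\qquad J(x)=\int_x^\infty re^{-r(t-x)}\rho(t)\,dt.$$
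By (3) and Markov's inequality, $\mathbb P(r\Delta_0\le a'M)$ stays bounded away from zero. It suffices to bound $J(x)$ when $rx\le a'M$.

If $rx\le1/(2M)$, then (8) gives $J(x)\ge c_0-rx\ge1/(2M)$.

Otherwise, choose the time unit so that $x=T=M(\ln b)/b$. This leaves $J(x)$ and $rx$ unchanged, and gives $1/(2M^2)\le r\le b-1$. Let $t\ge T+1$ be the time from Theorem 2. By (7), $\rho$ is at least an absolute constant times $\rho(t)$ throughout $[t-1,t]$. Integrating over this interval and using (12), we obtain
$$J(x)\ge\exp\big(-T-O(\sqrt M\ln M)\big).$$
Since $T=M\Phi(a')$, letting $a'\downarrow a$ proves the lower bound.

**Upper bound.** Take the cyclic source, a number $b\in[2,e]$, and an integer $1\le m\le n/2$. Set $\lambda=b-1$ and $\mu=\lambda/m$. Let $Z$ be the sum of $M$ independent exponential variables of rate $1$. By (9),
$$c\le\mathbb E[e^{-\Delta}]+\mathbb E[\bar F(Z)].$$

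Split the first expectation at $(\ln m)/\lambda$. Using $f(t)\le\mu e^{\lambda t}$ and $\lambda\ge1$, we get
$$\mathbb E[e^{-\Delta}]\le(1+\ln m)\,m^{-1/(b-1)}.$$

For the second, put $\theta=\lambda(1-1/M)\le m\mu$. By (4),
$$\bar F(t)\le e^{-\theta t}\,\mathbb E[e^{\theta S_m}]=e^{-\theta t}\prod_{k<m}\frac{\beta_k}{\beta_k-\theta}.$$
The factor with $k=1$ equals $M$. For $2\le k<m$, we have $\beta_k/\lambda\ge\max\{3/2,k/2\}$. Also $\sum_{k<m}\lambda/\beta_k\le\ln m+2$. Since $-\ln(1-x)\le x+2x^2$ on $[0,2/3]$, the product is $O(Mm)$. Moreover, $\mathbb E[e^{-\theta Z}]=(1+\theta)^{-M}=O(b^{-M})$. Altogether,
$$c\le(1+\ln m)\,m^{-1/(b-1)}+O(Mm\,b^{-M}).\tag{19}$$

Choose $m=\lfloor\min\{n/2,\ e^{(1-1/e)M}\}\rfloor$, so that $(\ln m)/M\to\bar a=\min\{a,1-1/e\}$. The exponent in (19) is
$$\min\{\bar a/(b-1),\ \ln b-\bar a\}.$$
Take $b=2$ if $\bar a\le(\ln2)/2$, and otherwise solve $(1-1/b)\ln b=\bar a$. In each case the exponent equals $\Phi(a)$. ∎

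The theorem also determines how much can be gained by changing the protocol.

**Corollary 3.** *Under the assumptions of Theorem 3, consider the largest factor by which any scheme can exceed the accuracy of timeliness-based gossip, taken over all $M$-state sources and all rates. This factor is $\exp(M\Phi(a)+o(M))$. Ignoring all gossip packets attains this exponent.*

*Proof.* Every scheme has accuracy at most $1$, and ignoring gossip gives at least $1/M$ by (8). The factor therefore lies between $1/(Mc_{\min})$ and $1/c_{\min}$. ∎

## VI. Numerical Examples and Asymptotic Insights

The loss is substantial even in small networks, provided the source has many states. The table evaluates the bound of Corollary 1 on $c/c_0$ for the cyclic source, in the limit $M\to\infty$.

| $n$ | $y$ | Upper bound on $c/c_0$ |
|---|---|---|
| 10 | 3 | 0.458 |
| 100 | 6 | 0.075 |
| 1000 | 9 | 0.011 |

At the network size $n=10$ used in the simulations of [1], timeliness-based gossip can thus be less than half as accurate as a blind guess.

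The four limiting regimes considered in [1] cannot reveal this effect, for any source. As $\lambda\to0$ or $\lambda\to\infty$, the age becomes exponential, so the limiting accuracy is at least $c_0$ by (8). As $\lambda_s\to0$ the accuracy tends to $c_0$, and as $\lambda_s\to\infty$ it tends to $1$. The examples in the table have $c<c_0$ at intermediate rates. Their accuracy is therefore monotone in neither the gossip rate nor the push rate.

The three regimes of $\Phi$ have different causes. For $a\le(\ln2)/2\approx0.347$, the floor is set by the rare direct pushes to a node. For $a\ge1-1/e\approx0.632$, it is set by the source alone, through Corollary 2. In between, it is set by the exponential upper tail of the age, since a node that hears nothing for a while gives the source time to return to the stored state.

## VII. Conclusion and Future Work

We determined the worst-case accuracy of timeliness-based gossip in fully-connected networks. We obtained its leading term when $n\to\infty$ and $\ln n=o(M)$, and its exponent when $n$ is exponential in $M$. The guarantee of $1/M$, which holds for reversible sources and for networks without gossip, can fail by a factor as large as $e^{M/e+o(M)}$. In both regimes, a directed cycle is asymptotically the worst source.

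We have not shown that the cycle is exactly extremal for finite $M$, or that the term $O(\sqrt M\ln M)$ in Corollary 2 is necessary. Finding the corresponding exponents for sparse topologies is also open.
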